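# Finding Sparse Linear Structure in a Stream: A Nearly Tight Memory–Sample Tradeoff for High-Dimensional Gaussian Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Canonical Correlation Analysis (CCA) extracts a few correlated features from two high-dimensional views. Its standard estimators store the sample or the covariance matrices. We ask how many samples are needed by a one-pass algorithm with only $M$ bits of memory. We work in the rank-one Gaussian model with unknown well-conditioned covariances, dimension $p$, sparsity $s$ and canonical correlation at least $\lambda$, where $\lambda\le 1/8$. Suppose $p$ is superpolynomial in $s/\lambda$ and $M$ lies between $p$ and $ps/\lambda^2$. We prove that the sample complexity is
$$\frac{s^4p^2}{\lambda^6M^2},$$
where this value and both ends of the memory range are accurate up to factors $(s/\lambda)^{o(1)}\operatorname{polylog}p$. At constant correlation, nearly linear memory therefore costs about $s^4$ samples, although about $s$ suffice with unlimited memory. The upper bound is attained in polynomial time by coordinate sampling followed by thresholded gradient steps. The lower bound uses no computational assumption. Its proof shows that an arbitrary streaming algorithm behaves like one that compresses each feature separately.

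## 1. Introduction

### 1.1 Background

CCA (Hotelling, 1936) describes the dependence between two random vectors through their most correlated linear combinations. When features far outnumber samples, as in genomics, these combinations are usually assumed to be sparse (Witten et al., 2009). We use the single canonical pair model of Chen et al. (2013).

**Definition 1.1.** Let $0<\lambda\le1/8$. The class $\mathcal P(p,s,\lambda)$ consists of the centered Gaussian laws of $(x,y)\in\mathbb R^p\times\mathbb R^p$ whose covariances $S_x,S_y$ have spectra in $[1/2,2]$ and whose cross-covariance is
$$S_{xy}=\lambda_1S_x\phi\psi^\top S_y,\qquad \phi^\top S_x\phi=\psi^\top S_y\psi=1,\qquad\lambda_1\ge\lambda,$$
where $\phi$ and $\psi$ each have at most $s$ nonzero entries.

Following Ma, Lu and Foster (2015), we score an estimate by its proportion of correlation captured, $\mathrm{PCC}=|\mathrm{corr}(\hat\phi^\top x,\hat\psi^\top y)|/\lambda_1$.

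**Definition 1.2.** An *$M$-bit algorithm* reads independent samples once and keeps a state in $\{0,1\}^M$. Each new state is an arbitrary measurable function of the old state, the current sample, the time and a free random seed. The output is a function of the last state and the seed. Let $n^*(M)$ be the least number of samples with which such an algorithm attains $\mathrm{PCC}\ge1/2$ with probability at least $2/3$ on every law in $\mathcal P(p,s,\lambda)$.

With enough memory, few samples are needed. Throughout, $C$ denotes a sufficiently large absolute constant.

**Lemma 1.1.** *If $s/\lambda\le p$ and $M\ge Cps\lambda^{-2}\log^2p$, then $n^*(M)=O(s\lambda^{-2}\log p)$.*

This is standard. One stores the samples to $O(\log p)$ bits per entry and maximizes the sample correlation over sparse pairs. Covariance concentration and a union bound over supports give a uniform error $O(\sqrt{s\log p/n})\le\lambda/4$.

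Storing the sample takes about $ps/\lambda^2$ words, and storing the covariances takes about $p^2$. In contrast, the stochastic AppGrad scheme of Ma et al. (2015) keeps only $O(p)$ numbers between updates. Its authors suggested inserting a thresholding step to obtain sparse solutions, and left the theory open. Can that scheme, or any other with comparable memory, retain the statistical benefit of sparsity? If not, how many samples does each saving in memory cost?

### 1.2 Related Work

Gao, Ma, Ren and Zhou (2015) determined the minimax rates of sparse CCA. Gao, Ma and Zhou (2017) gave a polynomial-time estimator for $n\gtrsim s^2\lambda^{-2}\log p$, and showed under the planted clique hypothesis that this condition is essentially necessary. Gao and Ma (2021) analyzed thresholded gradient descent from a suitable initialization. These results do not restrict memory. Streaming methods for dense CCA (Bhatia et al., 2018; Gao et al., 2019) do not exploit sparsity, and the dense problem needs $\Omega(p)$ samples. For sparse PCA, linear memory is enough for diagonal thresholding (Johnstone and Lu, 2009) and for a thresholded version of Oja's algorithm (Kumar and Sarkar, 2024).

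The closest lower bounds concern the detection of correlations. Shamir (2014) and Dagan and Shamir (2018) proved memory–sample tradeoffs for finding one correlated pair of coordinates, when the correlation is polynomially small in the dimension. Garg et al. (2026) treated sparse PCA at constant signal strength, showing that memory times samples times passes is $\Omega(p^{0.99}/s)$. Their bound allows several passes, but is informative only for sublinear memory. Dudeja and Hsu (2022) studied dense higher-order CCA. Our lower bound applies at constant canonical correlation and superlinear memory, and decays like $M^{-2}$.

We use several known tools: the entropy form of the regularity lemma (Tao, 2006), decorrelation by revealing random coordinates (Montanari, 2008; Raghavendra and Tan, 2012), and hypercontractivity (Nelson, 1973). The principle that separated observers need about $\rho^{-2}$ bits to detect a correlation $\rho$ comes from Ahlswede and Csiszár (1986) and Hadar et al. (2019). Thresholding to an enlarged support follows Jain et al. (2014).

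### 1.3 Main Contribution

We determine $n^*(M)$ up to factors $(s/\lambda)^{o(1)}\operatorname{polylog}p$, for $p$ superpolynomial in $s/\lambda$ and $M$ between roughly $p$ and $ps/\lambda^2$. There are three parts.

*First*, for $p\ge(s/\lambda)^2$ and $M\ge p\log^Cp$, a polynomial-time algorithm succeeds with $s^2/\lambda^2+s^4p^2/(\lambda^6M^2)$ samples, up to logarithms.

*Second*, in the stated range every one-pass algorithm needs nearly this many. For each fixed $\varepsilon>0$, a bound that loses a factor $O_\varepsilon((s/\lambda)^\varepsilon)$ already holds when $p$ exceeds a fixed power of $s/\lambda$, depending on $\varepsilon$.

*Third*, the proof gives a way to handle algorithms that can hold entire samples in memory. It approximates the likelihood ratio of their state by that of an experiment in which the features are compressed independently.

Section 2 presents the algorithm and Section 3 the lower bound. Section 4 concludes. The proof of Proposition 3.1 is in the supplementary material.

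## 2. Algorithm

In this section we assume $(s/\lambda)^2\le p$ and $M\ge p\log^Cp$.

### 2.1 A Sampling Perspective

Consider first canonical vectors with $s$ equal entries. Then $s^2$ entries of $S_{xy}$ have size about $\lambda/s$, and recognizing one takes about $s^2/\lambda^2$ samples. Memory can hold that many samples of $v\approx M\lambda^2/s^2$ features from each view. These features contain a correlated pair with probability about $(vs/p)^2$. Repeating until they do takes $s^4p^2/(\lambda^6M^2)$ samples.

The next lemma extends this calculation to general vectors. Write $S_{xy}=\lambda_1ab^\top$, where $a=S_x\phi$ and $b=S_y\psi$.

**Lemma 2.1.** *We have $\|a\|^2\le2$ and $\max_ia_i^2\ge1/(2s)$. For some power of two $l\le s$, at least $l$ entries satisfy $a_i^2\ge1/(4l\log p)$. The same holds for $b$.*

*Proof.* First, $\|a\|^2=\phi^\top S_x^2\phi\le2$. Since $a^\top\phi=1$ and $\|\phi\|^2\le2$, the $s$ largest squared entries of $a$ sum to at least $1/2$. As $\sum_{j\le s}1/j\le\log p$, the $j$th largest is at least $1/(2j\log p)$ for some $j\le s$. Round $j$ down to a power of two. ∎

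### 2.2 Sample-and-Threshold Scheme

Let $\mathcal H$ keep the $17s$ entries of a vector that are largest in absolute value. Every step below uses new samples.

**Algorithm 1: Sparse CCA via Sampling and Thresholding**

1. **Search.** For each pair of powers of two $l_1,l_2\le s$, set
$$\epsilon=\frac{\lambda}{4\sqrt{l_1l_2}\log p},\qquad B=\lceil C\epsilon^{-2}\log p\rceil,\qquad v=\min\Big\{p,\Big\lfloor\frac M{CB\log p}\Big\rfloor\Big\}.$$
Run $\lceil C\max(1,\frac p{vl_1})\max(1,\frac p{vl_2})\rceil$ rounds. In each round, choose $v$ random features of each view and store $B$ samples of them. If a stored pair $(i,j)$ has empirical cross-moment at least $3\epsilon/4$ in absolute value, go to step 2. Otherwise erase the stored samples.
2. **Refine.** Estimate row $i$ and column $j$ of $S_{xy}$ to entrywise accuracy $\epsilon/8$. Let $j^*$ and $i^*$, respectively, locate their largest estimated absolute entries.
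3. **Threshold.** Start at $w=0$ and repeat $\lceil C\log p\rceil$ times
$$w\leftarrow\mathcal H\Big(w-\tfrac45\,\widehat{\mathbb E}\big[x(x^\top w-y_{j^*})\big]\Big),$$
where $\widehat{\mathbb E}$ is a running average over $\lceil Cs^2\lambda^{-2}\log p\rceil$ samples. Set $\hat\phi=w$. Obtain $\hat\psi$ in the same way, regressing $x_{i^*}$ on $y$.

**Theorem 2.1.** *Suppose $(s/\lambda)^2\le p$ and $M\ge p\log^Cp$. On every law in $\mathcal P(p,s,\lambda)$, Algorithm 1 attains $\mathrm{PCC}\ge0.99$ with probability at least $0.9$. It uses polynomial time, $M$ bits, and at most*
$$\Big(\frac{s^2}{\lambda^2}+\frac{s^4p^2}{\lambda^6M^2}\Big)\log^{O(1)}p\quad\text{samples.}$$

*Proof.* We have $p/(vl_1)\le\max\{1,\ pl_2\log^{O(1)}p/(M\lambda^2)\}$, and symmetrically for $p/(vl_2)$. Together with $B\le s^2\lambda^{-2}\log^{O(1)}p$, this gives the sample count. Words of $O(\log p)$ bits make rounding errors negligible. Steps 2 and 3 use $O(p)$ words.

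By Bernstein's inequality and a union bound, with high probability all estimates in step 1 are within $\epsilon/4$. Any accepted pair then has $|(S_{xy})_{ij}|\ge\epsilon/2$. For the values $l_1,l_2$ from Lemma 2.1, a round contains an entry of size at least $\epsilon$ with probability $\Omega(\min(1,vl_1/p)\min(1,vl_2/p))$. So some pair is accepted with probability at least $0.95$.

Because $S_{xy}$ has rank one, step 2 gives $|b_{j^*}|\ge\frac12\max_j|b_j|$. The regression vector of $y_{j^*}$ on $x$ is $w^*=\lambda_1b_{j^*}\phi$. It is $s$-sparse, and $\lambda/(4\sqrt s)\le\|w^*\|\le2$.

Let $w'$ be the vector before thresholding, $J$ the retained set, and $I$ the support of $w^*$. No entry of $w'$ in $I\setminus J$ exceeds an entry in $J\setminus I$ in absolute value, and $|J\setminus I|\ge16s$. Hence $\|w'_{I\setminus J}\|\le\frac14\|(w'-w^*)_{J\setminus I}\|$, and
$$\|\mathcal H(w')-w^*\|\le\tfrac54\|(w'-w^*)_{I\cup J}\|\le\tfrac34\|w-w^*\|+\tfrac54\sqrt{18s}\,\zeta .$$
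Here $\zeta$ is the largest coordinate of the sampling error, and we used $\|\mathrm{Id}-\frac45S_x\|\le\frac35$. By induction the iterates stay bounded, so Bernstein's inequality gives $\zeta\le10^{-5}\lambda/s$ throughout with high probability. At the end, $\|w-w^*\|\le0.01\|w^*\|$.

Finally, PCC is the product of the absolute cosines between $\hat\phi,\phi$ and between $\hat\psi,\psi$, in the inner products given by $S_x$ and $S_y$. Each cosine is at least $0.999$. ∎

## 3. Lower Bound

Algorithm 1 discards most features and forgets every failed round. We now show that in high dimension little can be gained by doing anything else.

### 3.1 A Testing Perspective

Put $k=s+1$ and $\rho=8\lambda/k$, and write $z=(x,y)\in\mathbb R^{2p}$. Under the *null law*, $z$ is standard Gaussian. Under the *planted law*, a uniformly random set of $k$ coordinates is drawn once. In every sample, the coordinates in this set are
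$$z_i=\sqrt\rho\,g+\sqrt{1-\rho}\,e_i,$$
and the other coordinates are $z_i=e_i$. The variables $g,e_1,e_2,\dots$ are independent standard Gaussians, drawn afresh for each sample.

**Lemma 3.1.** *For at least half of the planted sets, the law of a sample belongs to $\mathcal P(p,s,\lambda)$.*

*Proof.* With probability at least $1/2$, each view contains at least $k/4$ planted coordinates, and hence at most $s$. This follows from Chebyshev's inequality for $k\ge8$ and by direct counting for smaller $k$. The spectra of $S_x,S_y$ lie in $[1-\rho,1+k\rho]\subset[1/2,2]$. The indicators of the planted coordinates in the two views are eigenvectors of $S_x$ and $S_y$, and $S_{xy}$ is $\rho$ times their outer product. They are therefore the canonical directions, and $\lambda_1\ge(k\rho/4)/(1+k\rho)\ge\lambda$. ∎

Let $u=s/\lambda$. For an integer $1\le h\le\log_2u$, define the loss factor
$$\Delta=u^{1/h}\log u .$$

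**Proposition 3.1.** *Suppose $p\ge u^{Ch^2}$ and $M\ge p$. For every $M$-bit test on $n$ samples, the acceptance probabilities under the null and planted laws differ by at most*
$$\frac1{50}+\Delta^{C}\Big(\frac{M\lambda^2}{ps}\Big)^2\Big(1+\frac{n\lambda^2}{s^2}\Big).$$

The squared factor is, up to logarithms, the success probability of one search round in Section 2.1. The last factor is the number of rounds.

Here is the idea of the proof. Call the history of one feature a *column*, and call a column *heavy* if the state holds nearly $\rho^{-2}$ bits about it. A column takes about $\rho^{-2}$ steps to become heavy, and only about $M\rho^2$ columns can be heavy at once. We show that detection requires two planted columns to be heavy together. The difficulty is that the state may mix all columns in an arbitrary way. We remove this mixing by adding a small amount of information to the state.

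### 3.2 The Tradeoff

**Theorem 3.1.** *Let $1\le h\le\log_2(s/\lambda)$ be an integer. If $p\ge(s/\lambda)^{Ch^2}$ and $p\le M\le ps/(\lambda^2\Delta^C)$, then*
$$n^*(M)\ \ge\ \frac{s^4p^2}{\lambda^6M^2\,\Delta^C}.$$

*Proof.* Run the estimator on $n$ samples and freeze its state. On $O(\lambda^{-2})$ further samples, count how often $\hat\phi^\top x$ and $\hat\psi^\top y$ have the same sign. We may assume both vectors are nonzero. The probability of agreement is $1/2$ under the null. It differs from $1/2$ by at least $\lambda/(2\pi)$ when their absolute correlation is at least $\lambda/2$. This gives a $2M$-bit test with error $0.01$ in each of these two cases.

By Lemma 3.1, its acceptance probabilities differ by at least $\frac12\cdot\frac23\cdot0.99-0.01=0.32$. If $C_0$ is the constant in Proposition 3.1, then
$$0.3\le4\Delta^{C_0}\Big(\frac{M\lambda^2}{ps}\Big)^2\Big(O(1)+\frac{n\lambda^2}{s^2}\Big).$$
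Since $\Delta\ge4$, for large $C$ the $O(1)$ term contributes at most $0.15$. Rearranging gives the claim. ∎

Let $h\to\infty$ slowly and combine this with Theorem 2.1.

**Corollary 3.1.** *Suppose $\log\log p\ll\log(s/\lambda)\ll\log p$ and fix $\varepsilon>0$. For $p\log^Cp\le M\le ps\lambda^{-2}(s/\lambda)^{-\varepsilon}$,*
$$n^*(M)=\frac{s^4p^2}{\lambda^6M^2}\,(s/\lambda)^{o(1)}.$$
*In particular, $n^*(p\log^Cp)=s^{4+o(1)}$ for constant $\lambda$.*

**Remark 3.1.** If $\log p$ exceeds a large multiple of $\log^3(s/\lambda)$, take $h=\lfloor\log_2(s/\lambda)\rfloor$. The two theorems then match up to polylogarithmic factors on their common range.

**Remark 3.2.** The bound covers every one-pass thresholded AppGrad, whatever its initialization and step sizes, provided that stored minibatches count as memory. It also separates sparse CCA from sparse PCA in the spiked model. There, at constant signal strength, diagonal thresholding needs $p$ counters and $O(s^2\log p)$ samples.

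**Remark 3.3.** In the regime of Corollary 3.1, the sample complexity falls from about $s^2/\lambda^2$ to at most about $s/\lambda^2$ as $M$ crosses $ps/\lambda^2$, by Lemma 1.1. Below that memory, the quadratic barrier associated with planted clique holds unconditionally.

## 4. Conclusions and Future Work

For high-dimensional rank-one Gaussian sparse CCA, storing short histories of a few random features is a nearly optimal use of memory in one pass. Nearly linear memory raises the exponent of the sparsity in the sample complexity from one to four.

Our lower bound needs $p$ to be a large power of $s/\lambda$. For smaller $p$, dense methods become competitive and the formula must change. Multiple passes and known identity covariances are also not covered, and we leave them for future work.

## References

- Ahlswede, R. and Csiszár, I. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.
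- Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P. and Jordan, M. Gen-Oja: Simple and efficient algorithm for streaming generalized eigenvector computation. *NeurIPS*, 2018.
- Chen, M., Gao, C., Ren, Z. and Zhou, H. Sparse CCA via precision adjusted iterative thresholding. arXiv:1311.6186, 2013.
- Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.
- Dudeja, R. and Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
- Gao, C., Garber, D., Srebro, N., Wang, J. and Wang, W. Stochastic canonical correlation analysis. *JMLR*, 2019.
- Gao, C., Ma, Z., Ren, Z. and Zhou, H. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.*, 2015.
- Gao, C., Ma, Z. and Zhou, H. Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.*, 2017.
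- Gao, S. and Ma, Z. Sparse GCA and thresholded gradient descent. arXiv:2107.00371, 2021.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.
- Hotelling, H. Relations between two sets of variates. *Biometrika*, 1936.
- Jain, P., Tewari, A. and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.
- Johnstone, I. and Lu, A. On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 2009.
- Kumar, S. and Sarkar, P. Oja's algorithm for streaming sparse PCA. arXiv:2402.07240, 2024.
- Ma, Z., Lu, Y. and Foster, D. Finding linear structure in large datasets with scalable canonical correlation analysis. *ICML*, 2015.
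- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.
- Tao, T. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- Witten, D., Tibshirani, R. and Hastie, T. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics*, 2009.

# Supplementary Material

## 5. Proofs

Section 5.2 analyzes independently compressed columns. Section 5.3 extracts such a model from an arbitrary algorithm. Section 5.4 compares the two, one sample at a time.

### 5.1 Preliminaries

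**Parameters.** Set
$$d=2p,\quad R=u^{1/h},\quad K=\lceil u^{22}\rceil,\quad P=u^{30},\quad m_1=30h,\quad m_2=m_1(m_1+1),$$
$$\delta=P^{-4m_2},\quad L=5m_2\log P,\quad \Lambda=\frac1{10R^4L^2\rho^2},\quad\mu=\frac Mp+5+\log K,\quad\kappa=R^2\rho .$$
Then $R^{-m_1}=P^{m_1}R^{-m_2}=1/P$. By the assumption on $p$, we may take $d$ larger than any fixed power of $1/\delta$.

Since $\rho\asymp1/u$ and $L=O(\log^3u)$,
$$k\mu/\Lambda\le\Delta^{O(1)}M\lambda^2/(ps),\qquad(\log K)/\Lambda\le\Delta^{O(1)}\lambda^2/s^2 .$$
For large $C$, Proposition 3.1 is therefore trivial unless $u$ is large, $n\le u^6$ and $k(\mu+1)\le\Lambda$. We assume these conditions. They imply $\kappa\le1$ and $L\rho\log(\Lambda+1)\le1$. Also $k\rho\le1$, $k\le u$ and $\Lambda\le u^2$. It suffices to bound the difference of acceptance probabilities by
$$\frac1{50}+O\Big(\frac{k^2\mu^2}{\Lambda^2}\Big(1+\frac{n\log K}\Lambda\Big)\Big).\tag{1}$$

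**Quantization.** Cut $\mathbb R$ into $K$ intervals of equal Gaussian measure. Replace each observed entry by a fresh Gaussian conditioned on the same interval. This preserves the null law.

Given $g$, the likelihood ratio of a planted entry is unimodal, with maximum $e^{g^2/2}/\sqrt{1-\rho}$. Averaging it over the intervals changes it by at most $3e^{g^2/2}/K$ in $L^1$. Since $e^{g^2/2}\le\sqrt K$ except with probability $2/\sqrt K$, the planted law of the whole stream changes by at most $5nk/\sqrt K\le0.01$ in total variation.

We may thus assume that the algorithm sees only the interval indices $z_t\in[K]^d$. By averaging over its randomness, we may assume it is deterministic. Under the null, all entries are independent and uniform.

**Operators.** For $t\le n$, give $[K]^t$ the uniform measure and $\mathbb R^t$ the Gaussian measure. Let $c\in[K]^t$ be a planted column and $g\in\mathbb R^t$ the latent sequence. Define
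$$Tq(g)=\mathbb E[q(c)\mid g],\qquad T^*F(c)=\mathbb E[F(g)\mid c].$$
Let $q^{\le m}$ be the orthogonal projection of $q$ on sums of functions of at most $m$ time indices, and let $q^{>m}=q-q^{\le m}$. For $\alpha>0$,
$$\|Tq\|_{1+\alpha}\le\|q\|_{1+\alpha\rho},\qquad\|T^*F\|_2\le\|F\|_{1+\kappa},\qquad\|(T^*F)^{>m}\|_2\le R^{-m}\|F\|_{1+\kappa}.\tag{2}$$
Indeed, Nelson's theorem says that the Gaussian noise operator $U_\beta$ is a contraction from $L^{1+\alpha\beta^2}$ to $L^{1+\alpha}$ for $0\le\beta\le1$. The operator $T$ is $U_{\sqrt\rho}$ applied to a step function, and $T^*$ is $U_{\sqrt\rho}$ followed by averaging over intervals. For the last inequality, write $U_{\sqrt\rho}=U_{1/R}U_{\sqrt\kappa}$. The factor $U_{1/R}$ shrinks each Efron–Stein component involving $j$ indices by a factor of at least $R^{j}$. Averaging over intervals preserves these components.

Inclusion–exclusion gives
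$$q^{\le m}=\sum_{|U|\le m}\gamma_U\,\mathbb E[q\mid c_U],\qquad\sum_U|\gamma_U|K^{|U|}\le(1+2n)^mK^m\le P^m.\tag{3}$$
In particular, $\|q^{\le m}\|_\infty\le P^m\|q\|_1$.

### 5.2 Independently Compressed Columns

**Definition 5.1.** An *ensemble* is a random label $\sigma$ with finitely many values, together with nonnegative functions $q^0_\sigma,q^1_\sigma$ on $[K]^t$ such that

- (E1) $\|q_\sigma^0+q_\sigma^1\|_1\le1$ for each $\sigma$, and $\mathbb E_\sigma(q^0_\sigma+q^1_\sigma)\le1$ pointwise;
- (E2) $q^0_\sigma\le e^\Lambda$;
- (E3) $\mathbb E_\sigma\mathbb E_c[q^0_\sigma\log_+q^0_\sigma]\le\mu$.

Its *moment vector* $\mathbf m(\sigma)$ lists the numbers $\mathbb E_c[q^f_\sigma1\{c_U=w\}]$ for $f\in\{0,1\}$, $|U|\le m_2$ and $w\in[K]^U$.

One should think of $q^0_\sigma+q^1_\sigma$ as the posterior density of a column, with the flag $f=1$ marking its heavy part. For labels from $k$ possibly different ensembles, define
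$$G^f=\mathbb E_g\prod_{j=1}^kTq^{f_j}_{\sigma_j}(g)\quad(f\in\{0,1\}^k),\qquad G=\sum_{|f|\le1}G^f .$$
Thus $G$ is the planted likelihood ratio of the labels, restricted to having at most one flag. In this subsection all labels are independent.

**Lemma 5.1.** *A product $F=\prod_jTq^0_{\sigma_j}$ of at most $k$ factors splits into nonnegative functions $F'+F''$ with $\mathbb E\|F'\|_{1+\kappa}\le15$ and $\mathbb E\|F''\|_1\le\delta$.*

*Proof.* Slice $q^0_\sigma$ into the pieces $q_{\sigma,I}=q^0_\sigma1\{\lceil\log_+q^0_\sigma\rceil=I\}$, for $0\le I\le\lceil\Lambda\rceil$. Put $w_j=\|q_{\sigma_j,I_j}\|_1$ and $\chi_j=Tq_{\sigma_j,I_j}/w_j$, omitting empty slices. Consider the measure on $(g,(\sigma_j,I_j)_j)$ in which $g$ is Gaussian and, given $g$, the weights are
$$\prod_j\mathbb P(\sigma_j)\,Tq_{\sigma_j,I_j}(g).$$
By (E1), for each $g$ this is a product of subprobability measures. We discard three events.

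(a) Some $w_j<e^{-L}$. This has measure at most $k(\Lambda+2)e^{-L}$.

(b) Event (a) fails, and $\log\chi_j(g)>(1+\alpha)\rho(I_j+L)+L/\alpha$ for some $j$, where $\alpha=R^2L$. The normalized slice is a density bounded by $e^{I_j+L}$. So (2) gives $\mathbb E_g\chi_j^{1+\alpha}\le e^{\alpha(1+\alpha)\rho(I_j+L)}$. By Markov's inequality, this event has measure at most $ke^{-L}$.

(c) $\sum_jI_j>4L\Lambda$. Given $g$, the integral of $I_j$ in its own factor is $T\varphi_j(g)$, where $\varphi_j=\mathbb E_{\sigma_j}[q^0_{\sigma_j}\lceil\log_+q^0_{\sigma_j}\rceil]$. We have $\varphi_j\le\Lambda+1$ and $\|\varphi_j\|_1\le\mu+1$. By (2),
$$\|T\varphi_j\|_{1+L}\le(\Lambda+1)^{L\rho}(\mu+1)\le e(\mu+1).$$
Hence $\sum_jT\varphi_j(g)\le e^2\Lambda$ outside a set of probability $e^{-L}$. For the remaining $g$, the integral of $\exp(\sum_jI_j/(\Lambda+1))$ is at most $\prod_j(1+2T\varphi_j(g)/(\Lambda+1))\le e^{15}$. Since $4L\Lambda\ge(L+15)(\Lambda+1)$, event (c) has measure at most $2e^{-L}$.

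Expand $F=\sum_{(I_j)}\prod_jw_j\chi_j$. Let $F''$ be the part on the discarded events, and $F'$ the rest. The three bounds give $\mathbb E\|F''\|_1\le Pe^{-L}\le\delta$. Off these events,
$$\sum_j\log\chi_j\le10\alpha\rho L\Lambda+kL/\alpha\le2/\kappa .$$
A function $0\le H\le e^{2/\kappa}$ satisfies $\|H\|_{1+\kappa}\le e^2(1+\|H\|_1)$. Apply this to each retained product $\prod_j\chi_j$, and sum with the weights $\prod_jw_j$. The weights sum to at most one and $\mathbb E\|F\|_1\le1$, so $\mathbb E\|F'\|_{1+\kappa}\le2e^2<15$. ∎

Combining the lemma with (2) and (3), every possibly random function $\Psi$ with $|\Psi|\le F$ satisfies
$$\mathbb E\|(T^*\Psi)^{>m}\|_1\le15R^{-m}+2P^m\delta .\tag{4}$$

Now take $k$ groups of $r=\lceil\delta^{-2}\rceil$ labels, with group $j$ drawn from ensemble $j$. An index $\theta\in[r]^k$ selects one label from each group, so $G^f$ and $G$ become arrays. For an array $V$, write $\|V\|=r^{-k}\sum_\theta|V_\theta|$.

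**Lemma 5.2.** *If $|f|\le1$, then $\mathbb E\big|\,\|G^f\|-\mathbb E\|G^f\|\,\big|\le17k\delta$, and $\mathbb E\|G^f\|\le1$.*

*Proof.* The second claim follows from (E1). For the first, replace the average over each group by its expectation, one group at a time. Begin with the flagged group, if there is one.

When group $j$ is replaced, condition on the other groups. The change is a centered average of $r$ independent copies of $\mathbb E_c[q^{f_j}_\sigma T^*\bar F]$, where $\bar F$ is the averaged product of the other factors. Factors already replaced are at most one, and the remaining factors are unflagged. Lemma 5.1 and the triangle inequality therefore give $\bar F=\bar F'+\bar F''$, with the same bounds as in that lemma.

By Cauchy–Schwarz, (E1) and (2),
$$\mathbb E_\sigma\big(\mathbb E_c[q^{f_j}_\sigma T^*\bar F']\big)^2\le\|T^*\bar F'\|_2^2\le\|\bar F'\|_{1+\kappa}^2 .$$
So the expected absolute change is at most $15/\sqrt r+2\delta\le17\delta$. ∎

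The next lemma says that $G$ is nearly linear in the moments of any one column.

**Lemma 5.3.** *Fix $j$. There is a vector $\Phi$, determined by the labels and ensembles at the positions other than $j$, such that for every ensemble at position $j$,*
$$\mathbb E\,|G-\langle\mathbf m(\sigma_j),\Phi\rangle|=O(k/P).$$
*Moreover, the array average $Y=r^{-k}\sum_\theta|\Phi_\theta|_1$ satisfies $\mathbb EY\le P^{2m_2}$ and $\mathbb E(Y-P^{2m_2})_+=O(k/P)$.*

*Proof.* In the two terms of $G$ with no flag outside $j$, replace $q^{f_j}_{\sigma_j}$ by its part of degree at most $m_2$. By self-adjointness of the projection and (E1), the expected error is at most $\mathbb E\|(T^*F)^{>m_2}\|_1$, where $F$ is the product of the other factors. This is $O(1/P)$ by (4).

In the term with a flag at $j'\ne j$, first replace $q^1_{\sigma_{j'}}$ by its part of degree at most $m_1$. All other factors are unflagged, so (4) again bounds the error by $O(1/P)$. The new factor is bounded by $P^{m_1}$. Next replace $q^0_{\sigma_j}$ by its part of degree at most $m_2$. By (4), this costs at most
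$$P^{m_1}(15R^{-m_2}+2P^{m_2}\delta)=O(1/P).$$

By (3), the resulting sum is linear in $\mathbf m(\sigma_j)$. Its coefficient vector satisfies
$$|\Phi|_1\le P^{m_2}\Big(2D_j+P^{m_1}\sum_{j'\ne j}D_{j'}\Big)\le\frac{P^{2m_2}}k\sum_{j'=1}^kD_{j'},\qquad D_{j'}=\mathbb E_g\prod_{i\notin\{j,j'\}}Tq^0_{\sigma_i}.$$
Apply Lemma 5.2 to each $D_{j'}$, using the ensemble $q^0\equiv1$, $q^1\equiv0$ at the omitted positions. ∎

### 5.3 From an Algorithm to Ensembles

From now on, probabilities refer to the null law unless stated otherwise. Let $c_i$ be column $i$ of the data. Divide time into epochs of length $\tau=\lfloor\Lambda/(2\log K)\rfloor\ge1$, starting at $0,\tau,2\tau,\dots$.

**Enlarging the state.** We recursively define $W_t$, a function of $(W_{t-1},z_t)$. It consists of the algorithm's state and a list of auxiliary variables that is never erased. We also define flags for each column.

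Let $Q_{i,t}$ be the conditional law, given $W_t$, of $c_i^{\le t}$ and its flags so far. At an epoch start $t_0$, after $W_{t_0}$ is defined, column $i$ receives the new flag
$$f_i^{t_0}=1\{K^{t_0}Q_{i,t_0}(c_i^{\le t_0})>e^{\Lambda/2}\}.$$
Here we use the marginal of $Q_{i,t_0}$ on the column. Flags serve the analysis and are not stored. Let $Q^-_{i,t}$ be the product of $Q_{i,t-1}$ and the point mass at $z_{t,i}$. This is the corresponding conditional law given $(W_{t-1},z_t)$.

Fix a number $A=\delta^{-O(1)}$, specified below. To form $W_t$, start from the algorithm's new state and the old list. Consider the average over $i$ of the conditional entropy of $c_i^{\le t}$ and its earlier flags. If some function of $(W_{t-1},z_t)$ with at most $e^A$ values lowers this average by more than $\delta^2/2$, append that function to the list. Repeat while possible.

This stops after $O(n\log K/\delta^2)$ additions. Hence the whole list, over all times, has at most $e^d$ values. At termination, Pinsker's inequality gives
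$$\frac1d\sum_i\mathbb E\big\|\mathbb E[Q^-_{i,t}\mid W_t,B]-\mathbb E[Q^-_{i,t}\mid W_t]\big\|_{\ell^1}\le\delta\tag{5}$$
for every function $B$ of $(W_{t-1},z_t)$ with at most $e^A$ values. In fact (5) holds for *every random variable* $B$ with that many values. Its left side depends only on the joint law of $(B,W_{t-1},z_t)$, so we may generate $B$ from $(W_{t-1},z_t)$ and an independent seed, and condition on the seed.

**Labels.** The label $\sigma_{i,t}$ lists the probabilities
$$Q_{i,t}(f^{t_0}=f,\ c_U=w),\qquad t_0\le t,\quad f\in\{0,1\},\quad|U|\le m_2,\quad w\in[K]^U,$$
rounded down to multiples of $\delta$. It is a function of $W_t$. Its length is $\delta^{-O(1)}$ bits, regardless of $A$.

Put $\omega_{i,t+1}=(\sigma_{i,t},z_{t+1,i})$. This determines the same probabilities under $Q^-_{i,t+1}$, to accuracy $\delta$. For a given epoch, write $\hat{\mathbf m}(\sigma)$ and $\hat{\mathbf m}(\omega)$ for these rounded vectors.

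**Revealing random columns.** Let $\pi$ be an independent uniform permutation of $[d]$. Let $\xi_j$ consist of column $\pi(j)$ and all its labels. The sequence $(\xi_j)$ is exchangeable, and each term has at most $e^{H_0}$ values, with $H_0=\delta^{-O(1)}$.

Put $N=kr$. The entropies $H(\xi_{j+1}\mid\xi_{\le j})$ are nonincreasing. So for some $r_0\le N\lceil NH_0/\delta^2\rceil$, they drop by at most $\delta^2/N$ between $j=r_0$ and $j=r_0+N$. Set
$$\Gamma=(\xi_1,\dots,\xi_{r_0}),\qquad\mathcal F_t=\text{the }\sigma\text{-field generated by }(\pi,W_t,\Gamma).$$
Call the next $N$ positions *slots*, and arrange them in $k$ groups of $r$. By the chain rule and Pinsker's inequality:

**(I)** Given $\Gamma$, the joint law of the slot variables is within $\delta$ of the product of their identical marginals, in expected total variation.

We choose $A=(N\lceil NH_0/\delta^2\rceil+N)H_0$. Then $\Gamma$ and all slot variables together take at most $e^A$ values. This choice is not circular, because $H_0$ does not depend on $A$. We may assume $r_0+N\le d/2$.

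**(II)** Given $\mathcal F_t$, the slot entries of $z_{t+1}$ are within $\delta/N$ of uniform, in expected total variation. The same holds for the whole column of one slot, given $\Gamma$.

To prove the first claim, condition on $W_t$ and the revealed indices. Then $z_{t+1}$ is uniform, and $\Gamma$ carries at most $A$ nats about it. Relative entropy to a product measure is superadditive over disjoint blocks. So a random block of $N$ unrevealed coordinates has expected relative entropy $O(NA/d)\le\delta^2/N^2$. The second claim follows in the same way from the independence of the columns.

Next, $\Gamma$ is determined by $\pi$, $W_t$, its own part up to time $t$, and $z_{>t}$. Since $z_{>t}$ is independent of the past and of $\pi$,
$$z_{\le t}\text{ and }z_{>t}\text{ are conditionally independent given }\mathcal F_t.\tag{6}$$
Let $\tilde Q_{i,t}$ be defined like $Q_{i,t}$, but conditionally on $\mathcal F_t$. By (6), it is obtained from $\tilde Q_{i,t-1}$ by appending $z_{t,i}$ and taking the conditional expectation given $\mathcal F_t$. At an epoch start, the same flag function is appended to both $Q$ and $\tilde Q$. These operations contract $\ell^1$ distance. Using (5) with $B=\Gamma$, for each fixed $\pi$, induction gives $d^{-1}\sum_i\mathbb E\|\tilde Q_{i,t}-Q_{i,t}\|_{\ell^1}\le t\delta$. A slot index is uniform over at least $d/2$ coordinates, so:

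**(III)** For the index $i$ of a slot, $\mathbb E\|\tilde Q_{i,t}-Q_{i,t}\|_{\ell^1}\le2n\delta$.

**The ensembles.** Fix an epoch $t_0\le t\le t_0+\tau$, and let $i$ be the index of a slot. Given $\Gamma$, let $\sigma$ have the conditional law of $\sigma_{i,t}$, and define
$$\bar q^f_\sigma(c)=K^t\,\mathbb E[Q_{i,t}(c,f^{t_0}=f)\mid\sigma_{i,t}=\sigma,\Gamma],\qquad v=\mathbb E_\sigma(\bar q^0_\sigma+\bar q^1_\sigma),\qquad q^f_\sigma=\frac{\bar q^f_\sigma}{\max(1,v)} .$$
For $t<t_0+\tau$, we also form an ensemble with label $\omega=(\sigma,z)$. Here $z\in[K]$ is independent and uniform, and $q^f_\omega=q^f_\sigma\otimes K1_z$.

Condition (E1) holds by construction. By (II) and (III), $\mathbb E\|v-1\|_1=O(n\delta)$, so the division removes expected mass $O(n\delta)$. For both kinds of label, it follows that
$$\mathbb E|\mathbf m-\hat{\mathbf m}|_\infty=O(n\delta).\tag{7}$$

For (E2), the unflagged part of $Q_{i,t_0}$ gives each column value probability at most $e^{\Lambda/2}K^{-t_0}$. Appending entries and averaging preserve this bound, and $K^\tau\le e^{\Lambda/2}$.

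For (E3), superadditivity shows that the relative entropies of the $d$ column posteriors sum to at most $\log(1/\mathbb P(W_t))$. The state $W_t$ has at most $e^{M+d}$ values, so
$$\mathbb E\big(\log(1/\mathbb P(W_t))-M-d\big)_+\le1 .$$
Therefore $\mathbb E[\log(1/\mathbb P(W_t))\mid\Gamma]\le M+2d$, except with probability $1/d$. Replacing $\log$ by $\log_+$ in a relative entropy adds at most one, and $q\log_+q$ is convex and nondecreasing. So the quantity in (E3) is at most $2(M+2d)/d+1=M/p+5$ for $\sigma$. It is at most $\mu$ for $\omega$.

The same estimate gives $\mathbb E_\sigma\|\bar q^1_\sigma\|_1\le2\mu/\Lambda$ at time $t_0$. By (III), at every time in the epoch this quantity is within $2n\delta$ of $\mathbb P(f_i^{t_0}=1\mid\Gamma)$, in expectation. Markov's inequality and a union bound now show that, outside an event for $\Gamma$ of probability $1/P$, all our ensembles satisfy (E1)–(E3) and
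$$\mathbb E_\sigma\|q^1_\sigma\|_1\le3\mu/\Lambda .\tag{8}$$
On the exceptional event, we set all arrays built from ensembles to zero.

### 5.4 Proof of Proposition 3.1

Each $\theta\in[r]^k$ selects one slot per group, and hence $k$ coordinates. For random $\pi$ and uniform $\theta$, these form a uniform $k$-set. Planting them gives sample $t$ the likelihood ratio
$$\ell_{t,\theta}=\mathbb E_g\prod_{i\text{ selected}}K\,\mathbb P(z_{t,i}\mid g),$$
where $\mathbb P(\cdot\mid g)$ is the law of a quantized planted entry. Define the array $J_t=\mathbb E[\ell_1\cdots\ell_t\mid\mathcal F_t]$. By (6),
$$J_{t+1}=\mathbb E[J_t\ell_{t+1}\mid\mathcal F_{t+1}].\tag{9}$$
The total variation distance between the null and planted laws on $\mathcal F_n$ is $\mathbb E(1-\|J_n\|)_+$. It is therefore enough to bound $J_n$ from below.

Let $G_t$ be the array $G$ for the time-$t$ ensemble, evaluated at the actual slot labels. It is $\mathcal F_t$-measurable. At an epoch boundary it has two versions, one for each flag. For a nonnegative array $V$, define
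$$[V]=\frac V{\max\{1,\|V\|/(k+1)\}},\qquad\text{and put}\qquad e_t=\mathbb E\|([G_t]-J_t)_+\| .$$
Initially $e_0=0$.

Call the *reference law* the one in which $\Gamma$ has its true law and the slot labels are then drawn independently from their ensembles. By (I) and (II), we have the following transfer rule.

**(T)** A function of $\Gamma$ and of one label per slot, bounded by $b$, has true and reference expectations within $O(b\delta)$ of each other. Each slot may contribute $\sigma_{i,t}$, $\omega_{i,t+1}$ or $\sigma_{i,t+1}$.

Under the reference law, Lemma 5.2 gives $\mathbb E\|G-[G]\|=O(k^2\delta)$ for any choice of the ensembles.

**Step 1: reading a sample.** Consider a step $t\to t+1$ inside an epoch. Let $H^j$ be the array $G$ that uses the labels $\sigma_{i,t+1}$ in the first $j$ groups and $\omega_{i,t+1}$ in the others. Then
$$H^0=G_t\ell_{t+1},\qquad H^k=G_{t+1}.$$
The norm of $([H^0]-J_t\ell_{t+1})_+$ is at most $k+1$. By (II), at a cost $O(k\delta)$ we may compute its expectation with new entries that are uniform and independent of $\mathcal F_t$. Now
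$$([H^0]-J_t\ell_{t+1})_+\le([G_t]-J_t)_+\,\ell_{t+1}+([H^0]-[G_t]\ell_{t+1})_+ .$$
The first term has expected norm $e_t$, because each likelihood ratio has mean one. The second has norm at most $k+1$, so it can be transferred to the reference law. There it is at most $(G_t-[G_t])\ell_{t+1}$. Hence
$$\mathbb E\|([H^0]-J_t\ell_{t+1})_+\|\le e_t+O(k^2\delta).\tag{10}$$

**Step 2: updating the state.** We claim that, for each $j$,
$$\mathbb E\big\|\mathbb E\big[[H^j]-[H^{j-1}]\,\big|\,\mathcal F_{t+1}\big]\big\|=O(k/P).\tag{11}$$
The two arrays differ only in group $j$, so Lemma 5.3 gives the same $\Phi$ for both. Let $\tilde\Phi=\Phi/\max(1,Y/P^{2m_2})$. With $i$ the coordinate that $\theta$ selects in group $j$, define
$$V_\theta=\langle\hat{\mathbf m}(\omega_{i,t+1}),\tilde\Phi_\theta\rangle,\qquad V'_\theta=\langle\hat{\mathbf m}(\sigma_{i,t+1}),\tilde\Phi_\theta\rangle .$$
Under the reference law, Lemma 5.3 and (7) give
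$$\mathbb E\|[H^{j-1}]-V\|+\mathbb E\|[H^j]-V'\|=O(k/P+P^{2m_2}n\delta)=O(k/P).$$
Here we used that, given $\Gamma$, the vector $\Phi$ is independent of group $j$. Each of the two norms is at most $2P^{2m_2}$. So (T) gives the same bound under the true law.

Let $B$ consist of $\Gamma$ and the labels used outside group $j$. It has at most $e^A$ values and determines $\tilde\Phi$. Fix the revealed indices and the slot indices outside group $j$. Then $B$ does not depend on the rest of $\pi$, and each index $i$ in group $j$ is uniform over at least $d/2$ coordinates. By (5), allowing for rounding,
$$\mathbb E\big|\mathbb E[\hat{\mathbf m}(\omega_{i,t+1})\mid\mathcal F_{t+1},B]-\hat{\mathbf m}(\sigma_{i,t+1})\big|_\infty\le4\delta .$$
Since $\tilde\Phi_\theta$ does not depend on $\theta_j$, and its average $\ell^1$ norm is at most $P^{2m_2}$,
$$\mathbb E\|\mathbb E[V-V'\mid\mathcal F_{t+1},B]\|\le4P^{2m_2}\delta .$$
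This proves (11).

The array $[H^k]$ is $\mathcal F_{t+1}$-measurable. Summing (11) over $j$, and using (9) and (10), we obtain
$$e_{t+1}\le e_t+O(k^2/P).\tag{12}$$

**Step 3: changing epochs.** At a boundary, the old and new ensembles have the same labels and the same sum $q^0_\sigma+q^1_\sigma$. Both versions of $G_t$ are therefore bounded by the same array $G^{\mathrm{all}}=\sum_{f\in\{0,1\}^k}G^f$.

Fix a nonexceptional $\Gamma$, and put $\varphi=\mathbb E_\sigma q^1_\sigma$ for the old flag. Then $0\le\varphi\le1$. A union bound over pairs of flags, followed by (2) and (8), gives under the reference law
$$\mathbb E\|G^{\mathrm{all}}-G_t^{\mathrm{old}}\|\le\binom k2\|T\varphi\|_2^2\le k^2\Big(\frac{3\mu}\Lambda\Big)^{2/(1+\rho)}=O\Big(\frac{k^2\mu^2}{\Lambda^2}\Big).\tag{13}$$
The last step uses $\rho\log\Lambda\le1$. The left side also bounds $\mathbb E\|(G_t^{\mathrm{new}}-G_t^{\mathrm{old}})_+\|$. By Lemma 5.2 and (T), changing flags increases $e_t$ by $O(k^2\mu^2/\Lambda^2+k^2\delta)$.

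**Step 4: conclusion.** There are $O(n\log K/\Lambda)$ boundaries. Thus
$$e_n=O\Big(\frac{nk^2}P+\frac{k^2\mu^2}{\Lambda^2}\cdot\frac{n\log K}\Lambda\Big).$$
Given a nonexceptional $\Gamma$, the reference mean of $\|G^{\mathrm{all}}\|$ at time $n$ is
$$\mathbb E_g\big(T\min(1,v)\big)^k\ge1-k\|v-1\|_1 .$$
Estimate (13) applies at time $n$ as well. By Lemma 5.2, $\|G_n\|$ is within $O(k^2\delta)$ of its conditional mean, in expectation. Including the exceptional event and applying (T), we get
$$\mathbb E(1-\|[G_n]\|)_+=O(1/P+k^2\mu^2/\Lambda^2).$$
Finally,
$$\mathbb E(1-\|J_n\|)_+\le\mathbb E(1-\|[G_n]\|)_++e_n=O\Big(u^{-22}+\frac{k^2\mu^2}{\Lambda^2}\Big(1+\frac{n\log K}\Lambda\Big)\Big).$$
Since $u$ is large, adding the quantization error $0.01$ gives (1). ∎
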